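# Truthful Energy-Efficient Power Allocation When Users Can Only Understate Their Channel: A Tight Factor of Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** An energy-efficient base station gives little power to a good channel, while every user wants much power. Mériaux, Valentin, Lasaulce and Kieffer showed that this conflict makes Channel State Information (CSI) reports useless under their allocation algorithm. We determine how much of the loss is unavoidable when users maximize their expected signal-to-noise ratio (SNR) and can understate, but not overstate, their channel. For their cell, a simple randomized algorithm makes truthful reporting dominant and attains half of the optimal energy efficiency in expectation, for any number of users and all channel gains. No truthful rule guarantees more. We then allow arbitrary downlinks with finitely many service options and an arbitrary known conflict of interest. If channel states are independent with known statistics, every allocation rule can be reproduced in distribution at a truthful Bayesian equilibrium, except that each user is switched off by an independent fair coin. The factor two is again tight. Without statistics, dominant strategies lose at most a factor logarithmic in the number of users, and at most a factor 12 when users value their share of a power budget.

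**Keywords:** Energy Efficiency, Power Allocation, Feedback, Mechanism Design

## I. Introduction

Channel-aware resource allocation relies on measurements that only the mobile users can take. A user whose interest differs from that of the cell can distort these measurements. The conflict is sharp when the base station aims for energy efficiency, since a good channel is then served at low power. A user who wants a high SNR thus gains by pretending that its channel is poor.

Mériaux et al. [1] analyzed this game for one nearly optimal algorithm. They found a unique equilibrium, at which power is shared uniformly regardless of the channels. This leaves open whether the loss is due to the algorithm or to the conflict itself. We answer this question by optimizing over all allocation rules, without payments.

We add one assumption to [1]: a user cannot claim a better channel than it has. The base station can test such a claim by transmitting a secret challenge [2], and we idealize this test as exact. The opposite lie cannot be detected, since a receiver can always add noise. We show that without the test, the guarantee of every truthful rule vanishes as the number of users grows.

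### A. Contributions

1. For the cell of [1], the best fraction of the optimal energy efficiency that can be guaranteed with dominant truthful reporting is exactly $1/2$ (Theorem 1). Our algorithm needs no channel statistics.
2. For any downlink with finitely many options, in which users can be switched off and have independent states with known statistics, we make any allocation rule Bayesian truthful at the price of serving each user half of the time (Theorem 2). The users' known preferences may be unrelated to the cell's objective. The factor $1/2$ is optimal.
3. For the same downlinks with $K$ users, an additive objective and no statistics, dominant truthful reporting retains a fraction of order at least $1/\log K$. It retains $1/12$ if the users value their share of a sum power budget (Theorem 3).

### B. Paper Structure

Sec. II discusses related work and Sec. III describes the cell. Sec. IV presents the algorithm, and Sec. V proves that it is truthful and optimal. Sec. VI treats arbitrary downlinks. Sec. VII gives numerical examples.

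## II. Related Work and Novelty

Our results connect two fields. The first is wireless scheduling with strategic users. Kavitha et al. [3] study throughput maximization as a signaling game, and Hong and Garcia [4] design mechanisms for downlink OFDMA. Kim and Hu [2] show how to prevent overstated CSI. The conflict between SNR and the energy efficiency metric of [5] was introduced in [1]. We know of no earlier worst-case guarantee for it.

The second field is mechanism design without money under partial verification [6]. Approximation guarantees are known for assignment [7], [8], combinatorial auctions [9], knapsack [10] and exchange systems [11]. There, the designer maximizes the sum of the agents' own utilities, so the conflict of [1] is absent. Conflicting objectives are studied under the name of delegation [12]. Kleinberg and Kleinberg [13] obtain a factor two for one agent who proposes one of several independently drawn projects. Guo and Shmaya [14] treat one agent without a prior, and Abdi et al. [15] treat one agent who proposes a feasible set. We allow many agents, arbitrary coupling between them, and arbitrary dependence among the options of each agent.

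Several of our tools have precedents. Our admission threshold resembles Singer's proportional share rule [16]. Replacing a report by a surrogate with the same distribution is due to [17], [18], where payments enforce truthfulness. Our new step is to let the surrogates of weak channels act as the payment to strong ones. Lemma 3 uses the envelope formula for randomly scaled bids, as in [19]. Lemma 4 is related to the reduction from approximate to exact truthfulness in [11] and to the compensation of the agent in [14].

## III. System Model

### A. Wireless Scenario

As in [1], one base station serves $K$ users on separate subbands. User $k$ has channel gain $|h_k|^2>0$, receives power $p_k\ge0$ and has SNR $p_k|h_k|^2/\sigma^2$. The constraint $\sum_kp_k\le P$ must hold in every slot. With $a$ the outage threshold, we describe the channel by
$$c_k=a\sigma^2/|h_k|^2 .$$
A good channel has a small $c_k$. User $k$ may report any $\hat c_k\ge c_k$.

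### B. Energy-Efficient Utility of the Cell

After normalizing the transmission rate to one, the energy efficiency of a user in [1] is
$$b(c,p)=\frac{e^{-c/p}}{p},\qquad b(c,0)=0 .$$
The utility of the cell is $\sum_kb(c_k,p_k)$. We write $U^*$ for its maximum under the power constraint with true CSI.

The function $b$ is nonincreasing in $c$ and satisfies $b(tc,tp)=b(c,p)/t$. Differentiation gives three further properties.

- **(P1)** $b(c,p)$ is maximal at $p=c$, where it equals $1/(ec)$.
- **(P2)** $b(c,p)/p$ increases up to $p=c/2$ and then decreases. Its maximum is $4e^{-2}/c^2$.
- **(P3)** $\partial b/\partial p=e^{-c/p}(c/p-1)/p^2\le e^{-2}/p^2$.

## IV. Energy-Efficient Power Allocation

### A. Design Problem

An *allocation rule* maps the reports to a random power vector that always meets the power constraint. The rule *guarantees* $\alpha$ if, with true reports, the expected utility of the cell is at least $\alpha U^*$ for all channel gains. Thus we average the per-slot efficiency. The ratio of average bits to average energy is discussed in Sec. VI-B. We seek the largest $\alpha$ among rules under which no lie raises a user's mean power.

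### B. Algorithm Design Principle

A user's expected SNR depends only on its mean power, whereas energy efficiency depends on the whole distribution of that power. We therefore give all admitted users the same mean $q$. The report of an admitted user only determines how far its power moves above and below $q$.

In units where $q=1$, the best symmetric two-point distribution yields the efficiency $A(c)/2$, where
$$A(c)=\max_{0\le x\le2}\,\bigl[b(c,x)+b(c,2-x)\bigr].$$
The following lemma shows that $A(c)$ covers both the user's own contribution to the optimum and a share of what the rejected users could contribute.

**Lemma 1.** *Let $c\le2$, $0\le\lambda\le e^{-2}$ and $0\le\rho\le2$. Then for all $y\ge0$,*
$$b(c,y)+\lambda(\rho-y)\le A(c).\tag{1}$$

*Proof.* If $y\ge\rho$, the left side is at most $b(c,c)\le A(c)$ by (P1). Otherwise it is at most $\varphi(y)=b(c,y)+e^{-2}(2-y)$.

By (P3), $\varphi$ is nonincreasing for $y\ge1$. For $y\le c/2$, (P2) and $c\le 2$ give
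$$\varphi(y)-2e^{-2}\le y\,e^{-2}(4/c^2-1)\le\varphi(c/2)-2e^{-2}.$$
It thus suffices to bound $\varphi(y)$ for $y\in[c/2,1]$. Put $t=2-y\in[1,2]$, so that $c\le4-2t$. Since $4(1-1/t)\ge2(t-1)\ge2\ln t$, we obtain
$$b(c,t)\ge e^{2-4/t}/t\ge e^{-2}t .$$
Hence $\varphi(y)\le b(c,y)+b(c,2-y)\le A(c)$. ∎

### C. Algorithm

**Algorithm 1.**

1. Sort the reports as $\hat c_1\le\dots\le\hat c_K$, breaking ties in a fixed order of the users.
2. Let $n$ be the largest index with $\hat c_n\le2P/n$, or $n=1$ if there is none. Admit users $1,\dots,n$ and set $q=P/(n+1)$.
3. For each $k\le n$, choose $d_k\in[0,q]$ to maximize $b(\hat c_k,q-d_k)+b(\hat c_k,q+d_k)$.
4. For $k=1,\dots,n$, set $s_k=-1$ if $\sum_{j<k}s_jd_j\ge0$, and $s_k=1$ otherwise.
5. Draw one fair sign $\omega\in\{-1,1\}$. Allocate $p_k=q+\omega s_kd_k$ to the admitted users and nothing to the others.

Step 4 keeps every partial sum in $[-q,q]$. The total power is therefore at most $nq+q=P$.

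**Proposition 1.** *Algorithm 1 guarantees $1/2$.*

*Proof.* Choose the unit of power so that $q=1$ and $P=n+1$. The expected utility is $\frac12\sum_{k\le n}A(c_k)$, and every rejected user has $c_j>2$. Let $(p_k)$ be an optimal allocation. We must show that $U^*\le\sum_{k\le n}A(c_k)$.

*Case $n=1$ and $c_1\le2$.* By (P2), the rejected users contribute at most $e^{-2}(2-p_1)$. Lemma 1 with $\lambda=e^{-2}$ and $\rho=2$ gives the claim.

*Case $n=1$ and $c_1>2$.* We have $U^*\le\sum_kb(c_1,p_k)$, and $b(c_1,p)/p$ increases on $(0,1]$. If all $p_k\le1$, the sum is at most $2b(c_1,1)\le A(c_1)$. Otherwise one user has a power $y>1$ and the others share at most $2-y<1$. The sum is then at most $b(c_1,y)+b(c_1,2-y)\le A(c_1)$.

*Case $n\ge2$.* Put $\rho=(n+1)/n\le3/2$. Step 2 gives $c_n\le2\rho\le3$. Let $z=\max\{2,c_n\}$ and $\lambda=4e^{-2}/z^2$, so that $\frac49e^{-2}\le\lambda\le e^{-2}$. A rejected user has $c_j\ge z$ and contributes at most $\lambda p_j$. Since $P=n\rho$,
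$$U^*\le\sum_{k\le n}\bigl[b(c_k,p_k)+\lambda(\rho-p_k)\bigr].$$
It remains to prove (1) for each $c=c_k$. Lemma 1 covers $c\le2$. For $2<c\le z$ we distinguish three ranges.

- If $y<\rho$, then (P2) and $\lambda\le4e^{-2}/c^2$ bound the left side of (1) by $4e^{-2}\rho/c^2\le6e^{-2}/c^2$. On $[2,3]$ we have $c^2e^{-c}\ge9e^{-3}>3e^{-2}$. The bound is therefore at most $2e^{-c}=2b(c,1)\le A(c)$.
- If $\rho\le y\le2$, the left side is at most $b(c,y)\le A(c)$.
- If $y\ge2$, the left side has derivative at most $e^{-2}/4-\lambda<0$ by (P3). It is thus at most its value at $y=2$. ∎

## V. Selfish Channel State Reporting

### A. Definition of the Game

**Definition 1.** An allocation rule defines a *feedback game*. The players are the users. Player $k$ chooses $\hat c_k\ge c_k$ and obtains the expected SNR $\mathbb E[p_k]\,|h_k|^2/\sigma^2$. The rule is *truthful* if reporting $c_k$ is a weakly dominant strategy for every user and every channel.

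Equivalently, $\mathbb E[p_k]$ is nonincreasing in $\hat c_k$ when the other reports are fixed.

### B. Characterization of the Optimal Guarantee

**Theorem 1.** *In the cell of Sec. III, for every $K\ge1$ and $P>0$, Algorithm 1 is truthful and guarantees $1/2$. No truthful rule guarantees more than $1/2$.*

*Proof.* A lie after which user $k$ is rejected yields no power. Suppose that $k$ is admitted after a lie, and replace the lie by the smaller true value. The user can only move forward in the order. The sorted values in positions $n+1,\dots,K$ stay the same, and the value in position $n$ does not increase. Hence $n$ is unchanged and $k$ keeps the mean power $q$. The algorithm is truthful, and Proposition 1 gives its guarantee.

Now let a truthful rule guarantee $\alpha$. Fix $c_j=M$ for all $j\ge2$ and put $\delta=4P^2/M^2$. By (P2), these users together contribute at most $\delta e^{-2}/P$.

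If $c_1=2P$, then $U^*\ge e^{-2}/P$, and user 1 contributes at most $e^{-2}\,\mathbb E[p_1]/P^2$. The guarantee forces
$$\mathbb E[p_1]\ge(\alpha-\delta)P.\tag{2}$$
By truthfulness, (2) holds for all smaller $c_1$ as well. For $0<\eta<1$, Markov's inequality applied to $P-p_1$ gives
$$\Pr(p_1\le\eta P)\le\frac{1-\alpha+\delta}{1-\eta}.$$
For $c_1\le P$ we have $U^*\ge1/(ec_1)$. Using (P1) and $b(c,p)\le1/p$, we find
$$\frac{\alpha}{ec_1}\le\frac{1-\alpha+\delta}{1-\eta}\cdot\frac1{ec_1}+\frac1{\eta P}+\frac{\delta e^{-2}}P .$$
Multiply by $ec_1$ and let $c_1\to0$. Then let $\eta\to0$ and $M\to\infty$. This yields $\alpha\le1-\alpha$. ∎

Under Algorithm 1, a user can be indifferent between the truth and some lies. A small change removes this indifference.

**Corollary 1.** *For every $\varepsilon\in(0,1)$ there is a rule that guarantees $(1-\varepsilon)/2$ and has truthful reporting as its unique Nash equilibrium.*

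*Proof.* Run Algorithm 1 with probability $1-\varepsilon$. Otherwise serve only a uniformly random user $k$, with power $P^2/(P+\hat c_k)$. The mean power now strictly decreases in $\hat c_k$, so the truth is strictly dominant. ∎

### C. Randomization and Testing Are Necessary

**Proposition 2.** *No deterministic truthful rule guarantees a positive $\alpha$. If $K\ge2$ and users can also overstate their channel, no truthful rule guarantees more than $2/(K+1)$.*

*Proof.* For a deterministic rule with $\alpha>0$, take $\delta<\alpha$ in (2). Then $p_1$ stays away from zero as $c_1\to0$. The utility stays bounded while $U^*\to\infty$, a contradiction.

If every report is allowed, truthfulness forces $x_k=\mathbb E[p_k]/P$ to depend only on the other users' reports. Put $c_k=Pt_k$, with $t_1,\dots,t_K$ independent and uniform on $\{N,2N,\dots,N^2\}$ and $N\ge2$. By (P2), user $k$ contributes at most $x_ke^{-t_k}/P$, while $U^*\ge e^{-\min_jt_j}/P$. Hence
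$$\alpha\le\sum_kx_k\,\mathbf 1\{t_k\le\min_{j\ne k}t_j\}+e^{-N}.$$
Given the other reports, the $k$th event has probability $\min_{j\ne k}t_j/N^2$. This is at most $t_{(2)}/N^2$, where $t_{(2)}$ is the second smallest of all $K$ values. Taking expectations and using $\sum_kx_k\le1$ gives $\alpha\le\mathbb E[t_{(2)}]/N^2+e^{-N}$. The right side tends to $2/(K+1)$ as $N\to\infty$. ∎

## VI. Arbitrary Downlinks and Conflicts of Interest

### A. General Model

User $k$ has a finite set of service *options*. An option $o$ has a known *efficiency* $b(o)\ge0$ for the cell and a known *benefit* $v(o)\ge0$ for the user. We assume no relation between $b$ and $v$.

The *state* $S_k$ is the set of options that the user's channel supports. It belongs to a known family $\Theta_k$, and the user may report any member of $\Theta_k$ contained in $S_k$. Each user maximizes its expected benefit.

An *allocation* gives each user one reported option or switches it off, in which case $b=v=0$. The family of feasible allocations is arbitrary, subject to two conditions: switching a user off preserves feasibility, and each option is feasible when its user is served alone. A rule maps reports to a lottery over feasible allocations. We write $U^*(S)$ for the largest feasible sum of efficiencies in state $S=(S_1,\dots,S_K)$.

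The cell of Sec. III with discrete CSI and power levels is an example. An option is a pair $(c,p)$, supported if $c\ge c_k$, with efficiency $b(c,p)$ and benefit $p$. The factor $|h_k|^2/\sigma^2$ does not affect the user's preferences, and the true efficiency is at least $b(c,p)$. Options may also specify subbands, beams and tolerated interference, and the benefit may be the number of scheduled bits.

### B. Independent States with Known Statistics

Let the states be independent, with known distributions $\mu_k$ of full support on $\Theta_k$. A rule is *Bayesian truthful* if the true report maximizes a user's expected benefit in each of its states, provided that the others report truthfully.

**Theorem 2.** *Under these assumptions, for every rule $x$ there is a Bayesian truthful rule whose allocation under true reports has the following distribution: draw $S$, apply $x$, and switch each user off independently with probability $1/2$. In particular, the expected efficiency $\mathbb E[U^*]/2$ is attainable. No larger constant holds in general, even for one user.*

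The proof moves benefit from weak states to stronger ones until the benefit is monotone.

**Lemma 2.** *Let $\mu$ be a positive distribution on a finite family of sets, and let $V\ge0$ be a function on this family. There are a function $\bar V\ge0$, nondecreasing under inclusion, and numbers $\phi(t,s)\ge0$ with*
$$\sum_s\phi(t,s)=\mu(t)\bigl(V(t)-\bar V(t)\bigr)^+,\qquad\sum_t\phi(t,s)=\mu(s)\bigl(\bar V(s)-V(s)\bigr)^+ .$$
*Moreover, $\phi(t,s)>0$ only if $t\subset s$ and $V(t)>\bar V(t)=\bar V(s)>V(s)$.*

*Proof.* Let $\bar V$ be the unique minimizer of $\frac12\sum_s\mu(s)(\bar V(s)-V(s))^2$ subject to $\bar V(t)\le\bar V(s)$ for $t\subsetneq s$. It is nonnegative, since its positive part is feasible and no worse. The Karush–Kuhn–Tucker conditions give multipliers $\psi(t,s)\ge0$, positive only if $\bar V(t)=\bar V(s)$, with
$$\mu(s)\bigl(\bar V(s)-V(s)\bigr)=\sum_{t\subsetneq s}\psi(t,s)-\sum_{t\supsetneq s}\psi(s,t).$$
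Thus $\psi$ is a flow on an acyclic graph, with sources where $V>\bar V$ and sinks where $V<\bar V$. Decompose it into paths from sources to sinks, and let $\phi(t,s)$ be the flow on the paths from $t$ to $s$. Along each path the sets grow and $\bar V$ is constant. ∎

*Proof of Theorem 2.* Fix a user and omit its index. Let $V(t)$ be its expected benefit under $x$ when its input is $t$ and the other inputs follow their distributions. Apply Lemma 2 and define
$$\pi(s,s)=\begin{cases}1/2&\text{if }V(s)\le\bar V(s),\\ \bar V(s)/(2V(s))&\text{otherwise,}\end{cases}\qquad\pi(s,t)=\frac{\phi(t,s)}{2\mu(s)V(t)}\ \text{ if }\phi(t,s)>0 .$$
All other entries are zero. If $s$ receives no flow, its row sum is at most $1/2$. Otherwise every sender $t$ has $V(t)>\bar V(s)>0$, so
$$\sum_t\pi(s,t)\le\frac12+\frac{\bar V(s)-V(s)}{2\bar V(s)}\le1 .$$
The two flow identities of Lemma 2 give, respectively,
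$$\sum_s\mu(s)\pi(s,t)=\frac{\mu(t)}2,\qquad\sum_t\pi(s,t)V(t)=\frac{\bar V(s)}2.\tag{3}$$

The new rule treats the users independently. After a report $s$, the user is declared *active* with surrogate $t$ with probability $\pi(s,t)$. With the remaining probability it is *inactive*, and its surrogate is drawn from $\mu$. The base station applies $x$ to the surrogates and switches off the inactive users. This is feasible, since an active user has $t\subseteq s$.

By the first identity in (3), a truthful user is active with probability $1/2$, and its surrogate has distribution $\mu$ independently of whether it is active. This proves the claim on the distribution of the allocation. It also shows that each user faces the original distribution of the other inputs. By the second identity, the report $s$ therefore yields the expected benefit $\bar V(s)/2$. Since $\bar V$ is nondecreasing, no lie pays.

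For tightness, take one user with an option $o$ having $(b,v)=(1,1)$ and an option $o'$ having $(b,v)=(1/\varepsilon,0)$. The state is $\{o\}$ with probability $1-\varepsilon$ and $\{o,o'\}$ otherwise, so $\mathbb E[U^*]=2-\varepsilon$. Let $y$ and $y'$ be the probabilities of $o$ in the two states. Truthfulness requires $y\le y'$. The expected efficiency is then at most $(1-\varepsilon)y+\varepsilon y'+(1-y')\le1$. ∎

Theorem 2 concerns the truthful equilibrium and does not assert that it is unique. Since it preserves the whole distribution of the allocation, it also covers other objectives.

- Suppose that a nonnegative objective satisfies $F(\mathbf o)\le F(\mathbf o_T)+F(\mathbf o_{T^c})$ for every set $T$ of users, where $\mathbf o_T$ serves only $T$. Averaging over $T$ shows that at least half of $\mathbb E[F]$ is retained.
- Each user's expected scheduled bits and expected transmit energy are both halved. Their ratio, the long-run number of bits per Joule of transmit energy, is preserved exactly.

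### C. Dominant Strategies without Statistics

We now drop all statistical assumptions. As in Definition 1, a rule is *truthful* if each user's expected benefit is nondecreasing in its reported set, whatever the others report.

Let $\bar v_k$ be the largest benefit of an option in $S_k$, or zero if there is none. Let $D\ge1$ be a number such that $\sum_kv(o_k)/\bar v_k\le D$ for all states and all feasible allocations, with $0/0=0$. One can always take $D=K$. One can take $D=1$ if the benefit is power, the powers sum to at most $P$, and every state has an option with power $P$. This holds however the users interfere.

**Theorem 3.** *Every system of Sec. VI-A has a truthful rule whose expected sum of efficiencies in every state $S$ is at least*
$$\max\left\{\frac1{4+8D},\ \frac1{144\,(2+\lceil\log_2D\rceil)}\right\}U^*(S).$$

We need two lemmas. Given offered sets $T_k\subseteq S_k$, the *weighted lottery* draws $\xi_1,\dots,\xi_K$ independently and uniformly from $[0,1]$. It then selects a feasible allocation of offered options that maximizes $\sum_k\xi_kb(o_k)$, breaking ties in a fixed order. Let $u_k=\mathbb E[b(o_k)]$.

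**Lemma 3.** *The value $u_k$ is nondecreasing in $T_k$. Moreover, $\sum_ku_k$ is at least half the efficiency of any feasible allocation of offered options.*

*Proof.* The maximum $W(\xi)$ is convex and piecewise linear. For almost every $\xi_k$, its derivative in $\xi_k$ is $b(o_k)$. Integration gives
$$u_k=\mathbb E\bigl[W(1,\xi_{-k})-W(0,\xi_{-k})\bigr].$$
The first term is nondecreasing in $T_k$. The second does not depend on $T_k$, because user $k$ can be switched off. Finally, $\sum_ku_k\ge\mathbb E[W(\xi)]\ge\frac12\sum_kb(o_k')$ for any fixed feasible allocation $\mathbf o'$ of offered options. ∎

Call a vector $(y_k)$ *$C$-deliverable* in state $S$ if some lottery over feasible allocations gives each user an expected benefit of at least $y_k/C$. By mixing lotteries, the sum of a $C$-deliverable and a $C'$-deliverable vector is $(C+C')$-deliverable. By serving one user at a time, $(\bar v_kw_k)$ is $C$-deliverable whenever $w_k\ge0$ and $\sum_kw_k\le C$.

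**Lemma 4.** *Suppose that a rule $x$ gives user $k$ an expected benefit of at most $y_k(S)$, that $y_k$ is nondecreasing in $S_k$, and that $y(S)$ is $C$-deliverable in every state $S$. Then a truthful rule attains at least $1/(1+C)$ of the expected efficiency of $x$ in every state.*

*Proof.* Run $x$ with probability $1/(1+C)$ and the delivering lottery otherwise. The first branch contributes at most $y_k/(1+C)$ to the benefit of user $k$, and the second contributes at least this amount. In the second branch, switch user $k$ off with a probability that makes its total exactly $y_k/(1+C)$. This total is nondecreasing in the report. ∎

*Proof of Theorem 3.* We construct one rule for each bound. In states with $U^*=0$, both serve nobody.

*First bound.* Run the weighted lottery with $T_k=S_k$, and let $V_k$ be the expected benefit of user $k$. Let $U^*_{-k}$ be the optimum without user $k$. Define
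$$w_k=\frac{u_k}{u_k+U^*_{-k}},\qquad y_k=2D\,\bar v_kw_k .$$
By Lemma 3, $y_k$ is nondecreasing in $S_k$. Since $U^*_{-k}\ge\sum_{j\ne k}u_j$, we have $\sum_kw_k\le1$, so $y$ is $2D$-deliverable. Also $w_k\ge u_k/(2U^*)$.

Independently of the lottery, keep user $k$ on with probability $\min\{1,y_k/V_k\}$, or surely if $V_k=0$. Its benefit is then at most $y_k$. Since $\min\{1,t\}\ge1-1/(4t)$ for $t>0$, the remaining efficiency is at least
$$\sum_k\left(u_k-\frac{U^*}{4D}\cdot\frac{V_k}{\bar v_k}\right)\ge\frac{U^*}2-\frac{U^*}4=\frac{U^*}4 .$$
Lemma 4 gives the fraction $1/(4+8D)$.

*Second bound: the rule.* Put $L=2+\lceil\log_2D\rceil$. An option with $b(o)>0$ has the *class* $\lceil\log_2(v(o)/b(o))\rceil$, where $\log_20=-\infty$. Options with $b(o)=0$ are not offered. For an integer power of two $Z$, let $m_k=\lfloor\log_2(\bar v_k/Z)\rfloor$. For a residue $r$ modulo $L$, define two subsets of $S_k$.

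- $G_k$ contains the options of class at most $m_k$. They satisfy $v(o)\le b(o)\bar v_k/Z$.
- $H_k$ contains the options whose class is the unique integer in $\{m_k+1,\dots,m_k+L\}$ congruent to $r$. It is empty if $\bar v_k=0$.

The rule $x_Z$ draws $r$ uniformly, offers $G_k$ or $H_k$ by an independent fair coin for each user, and runs the weighted lottery. Let $Z(S)$ be the largest integer power of two not exceeding $U^*(S)$, and set $x(S)=x_{Z(S)}(S)$.

*Efficiency.* An option of class above $m_k+L$ has $b(o)<2^{1-L}Z\,v(o)/\bar v_k$. In an optimal allocation, such options therefore contribute at most $2^{1-L}ZD\le U^*/2$. Every other option with positive efficiency is offered with probability at least $1/(2L)$. By Lemma 3, $x$ attains at least $U^*/(8L)$.

*Lies for fixed $Z$.* Fix $S$. Let $\beta_k$ and $\nu_k$ be the expected efficiency and benefit of user $k$ under $x_Z(S)$. We claim that under $x_Z$, any report $S'_k\subseteq S_k$ yields a benefit of at most
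$$2\nu_k+2\bar v_k\beta_k/Z.\tag{4}$$

Condition on $r$ and on the other users' coins. Their offered sets do not depend on the report of $k$. Write $u(T)$ and $V(T)$ for the expected efficiency and benefit of $k$ when $T$ is offered, and mark quantities under the lie with a prime. By Lemma 3, every $T\subseteq G_k$ satisfies $V(T)\le\bar v_ku(G_k)/Z$. Since $m'_k\le m_k$, we have $G'_k\subseteq G_k$.

Either $H'_k\subseteq G_k$ as well, or its class $j$ satisfies $m_k<j\le m_k+L$. In the latter case $j$ is the class of $H_k$ and $H'_k\subseteq H_k$, so Lemma 3 gives
$$V(H'_k)\le2^ju(H'_k)\le2^ju(H_k)\le2V(H_k).$$
In both cases, the lie yields
$$\tfrac12V(G'_k)+\tfrac12V(H'_k)\le V(H_k)+\bar v_ku(G_k)/Z.$$
The true report yields a benefit of at least $V(H_k)/2$ and an efficiency of at least $u(G_k)/2$. Averaging proves (4). Since $\sum_k\beta_k\le U^*$, the vector (4) is $(2+2U^*/Z)$-deliverable.

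*Lies that change $Z$.* Let $y_k(S)$ be the largest expected benefit that user $k$ can obtain under $x$ with a report contained in $S_k$. It is nondecreasing in $S_k$.

Fix an optimal allocation in $S$. At most one user contributes more than half of it, and for this user we use $y_k\le\bar v_k$. Any other user's lie leaves the optimum between $U^*/2$ and $U^*$, so the resulting $Z$ is $Z(S)$ or $Z(S)/2$. For these two values, the vector (4) is 6-deliverable and 10-deliverable, respectively. Hence $y(S)$ is $(1+6+10)$-deliverable. Lemma 4 gives the fraction $1/(18\cdot8L)=1/(144L)$. ∎

## VII. Numerical Results

We evaluate the two-user scenario of [1], with $a=10$, $\sigma^2=5\times10^{-14}$ W and both gains at $-112$ dB. This gives $c_1=c_2\approx0.0792$ W. The table lists the utility of the cell for a unit transmission rate. The entries for Algorithm 1 are lower bounds obtained with $d_k=(q-c_k)^+$.

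| $P$ | Optimum with true CSI | Equilibrium of [1] | Algorithm 1 |
|---|---|---|---|
| 0.1 W | 8.20 | 8.20 | ≥ 5.56 |
| 1 W | 9.28 | 3.41 | ≥ 6.12 |
| 10 W | 9.28 | 0.39 | ≥ 4.79 |

At 0.1 W, uniform power happens to be optimal and outperforms Algorithm 1. As $P$ grows, its utility is at most $K^2/P$ and tends to zero, while Algorithm 1 keeps half of the optimum. The fragility of high-power cells observed in [1] can thus be limited to a factor two.

The worst-case loss does not occur in every state. Suppose that $2\le n<K$. The choice $d_k=0$ gives a utility of at least $n(n+1)e^{-2-2/n}/P$. By (P2), $U^*\le4e^{-2}P/c_1^2$. Since $c_{n+1}>2P/(n+1)$, Algorithm 1 attains at least the fraction
$$\frac n{n+1}\,e^{-2/n}\left(\frac{c_1}{c_{n+1}}\right)^2$$
of the optimum. This is close to one when many users are admitted and the best $n+1$ gains are similar.

## VIII. Conclusion

We studied users who can understate their channel and whose known objective conflicts with that of the base station. The worst-case price of this behavior is exactly a factor two in two settings: with dominant strategies in the cell of [1], and at a truthful Bayesian equilibrium in the general finite model with independent states and known statistics.

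For dominant strategies in the general model, our bounds do not match. The constants of Theorem 3 are not optimized, and we do not know whether its logarithm is necessary or whether $1/2$ is attainable there as well.
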